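# Continuous orthogonalization processes of the least linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gram-Schmidt and Löwdin processes orthonormalize the columns of $A\in\mathbb C^{n\times k}$ with a matrix $X$ which depends continuously on $A$ and stays in a fixed real subspace of dimension $k^2$. It is shown that, up to constant changes of basis, the only processes with these two properties are block Gram-Schmidt processes with the Löwdin orthogonalization inside the blocks. The classification of the subspaces does not require exact orthogonality. In any other real subspace of dimension at most $k^2$, a continuous choice of $X$ reduces the worst-case condition number by a bounded factor only, already on matrices with one outlying singular value. Below the dimension $k^2$ this factor is at most $k-1$, which is sharp for these matrices. As a consequence, the QR factorization, the polar decomposition and their block hybrids are, up to constant changes of basis, the only unique factorizations $A=QR$ of all invertible matrices with $Q$ unitary and $R$ in a closed convex set. These results hold for real matrices with $k(k+1)/2$ in place of $k^2$.

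**Keywords** Gram-Schmidt orthogonalization, Löwdin orthogonalization, QR factorization, polar decomposition, matrix subspace, preconditioning, Borsuk-Ulam theorem

**MSC(2020)** 65F25, 15A23, 15A30, 65F08, 55M20

## 1 Introduction

The subject of this paper is the classification of linear constraints under which every system of vectors can be orthogonalized continuously. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $A\in\mathbb F^{n\times k}$ have linearly independent columns, and write $\mathcal Q$ for the matrices in $\mathbb F^{n\times k}$ whose columns are orthonormal. Huhtanen and Uusitalo [8] formulated orthogonalization as the problem

$$\min_{X\in\mathcal X,\,Q\in\mathcal Q}\|AX-Q\|,\tag{1.1}$$

so that choosing a method means choosing the constraint set $\mathcal X$. The two classical choices are the upper triangular matrices with positive diagonal (Gram-Schmidt) and the positive definite matrices (Löwdin [9]). Each spans a real subspace of dimension

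$$N_k=k^2\ \ (\mathbb F=\mathbb C),\qquad N_k=k(k+1)/2\ \ (\mathbb F=\mathbb R).$$

A count of parameters shows that no smaller subspace gives zero in (1.1) for all $A$. We determine which other subspaces of this dimension do so with $X$ depending continuously on $A$.

There is a familiar family in between. For $\mu=(m_1,\dots,m_r)$ with positive integer entries summing to $k$, let $\mathcal T_\mu$ consist of the block upper triangular matrices with Hermitian diagonal blocks of sizes $m_1,\dots,m_r$. The corresponding process is Gram-Schmidt between the blocks and Löwdin within them. Our main result, Theorem 2.8, says that there is nothing else. A real subspace of dimension at most $N_k$ carries a continuous orthogonalization process if and only if

$$\mathcal X=P\,\mathcal T_\mu U\tag{1.2}$$

with $P$ invertible and $U$ unitary. The process is then determined up to one sign for each block. Allowing $X$ to have more than $k$ columns, so that $AX$ is a tight frame, adds no new processes.

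The conclusion (1.2) follows from much less than orthogonality. Suppose $\mathcal X$ has dimension at most $N_k$ and is not of this form. Then there is $\gamma>0$ such that, for every continuous choice $X(A)\in\mathcal X$ and every $t\geqslant1$, some $A$ with singular values $t,\dots,t,1$ satisfies

$$\kappa(AX(A))\geqslant\gamma\,\kappa(A).$$

Here $\kappa$ is the spectral condition number. If the dimension is less than $N_k$, one can take $\gamma=1/(k-1)$. In contrast, a single translated rank-one correction, as used in [8], orthogonalizes these matrices exactly.

The theorem also has consequences in which neither continuity nor dimension is assumed. We determine all closed convex sets $\mathcal C$ such that every invertible matrix is uniquely $QR$ with $Q$ unitary and $R\in\mathcal C$. This characterizes the QR and polar factorizations, with their hybrids, without presupposing a group structure. (For a list of factorizations derived from Lie groups, see [4].)

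The closest earlier result known to us is due to de Seguins Pazzis [13], in the line of work started by Gerstenhaber [6]. Over $\mathbb R$ it states that an $N_k$-dimensional space of matrices with only real eigenvalues is similar to some $\mathcal T_\mu$. We make no assumption on eigenvalues, and this statement is recovered in Corollary 3.3. In econometrics, Rubio-Ramírez, Waggoner and Zha [12] studied when linear restrictions determine $X$ from almost every $XX^T$, with restrictions acting on each column separately. Here the restrictions may couple the columns arbitrarily.

Regarding methods, applying the Borsuk-Ulam theorem to continuously selected parameters is standard in approximation theory [3]. We use it to force many rank-one matrices into $\mathcal X$. Their tangent spaces are then counted as in Terracini's lemma, and the case of equality is in the spirit of Zak's work on extremal secant varieties [14].

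Section 2 contains the classification. Section 3 applies it to matrix factorizations and shows that the assumptions are needed. Section 4 treats preconditioning with smaller subspaces and with complex subspaces. Conclusions are drawn in Section 5. The count of tangent spaces is carried out in Appendix A.

## 2 Linear orthogonalization processes

Fix $n\geqslant k$ and $p\geqslant k$, and let $\mathcal X\subset\mathbb F^{k\times p}$ be a real subspace. The main case is $p=k$. Put $d=1$ for $\mathbb F=\mathbb R$ and $d=2$ for $\mathbb F=\mathbb C$, so that $N_k=k+d\binom k2$. Dimensions are real unless otherwise stated. The norm is the spectral norm, and $\kappa(B)=\sigma_1(B)/\sigma_k(B)$, with $\kappa(B)=\infty$ if $\sigma_k(B)=0$. The set of positive definite $k$-by-$k$ matrices is denoted by $\mathcal P$.

### 2.1 Continuity as a constraint

**Definition 2.1.** A *rule* in $\mathcal X$ is a continuous map $A\mapsto X(A)\in\mathcal X$ defined on the matrices $A\in\mathbb F^{n\times k}$ of rank $k$. It is a *process* if $X(A)X(A)^*=(A^*A)^{-1}$ for all such $A$.

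For $p=k$ the last condition says that $AX(A)\in\mathcal Q$. For $p>k$ it says that the columns of $AX(A)$ form a Parseval frame for the column space of $A$.

Rules are tested on matrices with one outlying singular value. Fix $J\in\mathcal Q$. For $t\geqslant1$ and a unit vector $v\in\mathbb F^k$, set

$$B_{t,v}=t(I-vv^*)+vv^*,\qquad A_{t,v}=JB_{t,v},$$

so that $\kappa(A_{t,v})=t$. Define

$$\gamma(\mathcal X)=\inf\ \max_{\|v\|=1}\frac{\kappa(A_{t,v}X(A_{t,v}))}{t},\tag{2.1}$$

where the infimum is over all $t\geqslant1$ and all rules in $\mathcal X$. Thus $\gamma(\mathcal X)=0$ means only that the condition number of the test matrices can be reduced by an arbitrarily large factor.

**Proposition 2.2.** *Suppose $X\in\mathbb F^{k\times p}$ and $\kappa(B_{t,v}X)\leqslant\delta t<\infty$. Then $v^*X\neq0$ and $\|(I-vv^*)X\|\leqslant\delta\|v^*X\|$.*

*Proof.* Put $C=B_{t,v}X$. Then $\|v^*X\|=\|v^*C\|\geqslant\sigma_k(C)>0$, while $t\|(I-vv^*)X\|=\|(I-vv^*)C\|\leqslant\sigma_1(C)$. □

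Suppose the maximum in (2.1) equals $\delta<\infty$ for some rule and some $t$. Dividing $X(A_{t,v})$ by $\|v^*X(A_{t,v})\|$ gives a continuous map $v\mapsto Y(v)\in\mathcal X$ which depends on $vv^*$ only and satisfies

$$\|v^*Y(v)\|=1,\qquad\|(I-vv^*)Y(v)\|\leqslant\delta.\tag{2.2}$$

### 2.2 Orthogonalization with respect to $\mathcal X=P\mathcal T_\mu U$

Let $\mathcal T_\mu^+$ consist of the elements of $\mathcal T_\mu$ whose diagonal blocks are positive definite. This set is convex and closed under inversion. The following is standard.

**Proposition 2.3.** *For every $A\in\mathbb F^{n\times k}$ of rank $k$ there is exactly one $T_\mu(A)\in\mathcal T_\mu^+$ with $AT_\mu(A)\in\mathcal Q$. It depends continuously on $A$.*

*Proof.* Let $A=QR$ be the QR factorization. By the polar decomposition, multiplying $R^{-1}$ from the right by a block diagonal unitary matrix makes its diagonal blocks positive definite. Both steps are continuous.

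If $T$ and $T'$ are two solutions, then $T^{-1}T'$ is unitary and block upper triangular, hence block diagonal. Uniqueness of the polar decomposition in each block gives $T=T'$. □

The subspace $\mathcal T_\mu$ also contains solutions with indefinite blocks. Continuity excludes them.

**Proposition 2.4.** *Let $\mathcal X=P\mathcal T_\mu U$, where $P$ is invertible and $U\in\mathbb F^{k\times p}$ has orthonormal rows. The processes in $\mathcal X$ are exactly the maps*

$$X(A)=P\,T_\mu(AP)\,SU,\qquad S=\operatorname{diag}(\pm I_{m_1},\dots,\pm I_{m_r}),\tag{2.3}$$

*with $S$ locally constant in $A$.*

The domain of a rule is connected unless $\mathbb F=\mathbb R$ and $n=k$. Apart from that case, $S$ is constant.

*Proof.* Write $X(A)=PT(A)U$ with $T(A)\in\mathcal T_\mu$. This is a process exactly when $T$ is continuous and $APT(A)\in\mathcal Q$. In particular, (2.3) is a process.

Conversely, for any process, $S(A)=T_\mu(AP)^{-1}T(A)$ is unitary and block upper triangular, hence block diagonal. The identity $T(A)_{ii}=T_\mu(AP)_{ii}S_i(A)$ is the polar decomposition of an invertible Hermitian matrix. Therefore $S_i(A)$ is Hermitian and commutes with $T_\mu(AP)_{ii}$.

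Every $A$ can be written as $QT^{-1}P^{-1}$ with $Q\in\mathcal Q$ and $T\in\mathcal T_\mu^+$, and then $T_\mu(AP)=T$. Fix $Q$ and take $T=I+\varepsilon H$ with $H$ block diagonal and Hermitian. Then $S_i$ commutes with $H_{ii}$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ shows that, at $T=I$, the matrix $S_i$ commutes with every Hermitian matrix. Hence it equals $\pm I$ there.

The trace of $S_i(A)$ is a continuous integer-valued function, and $\mathcal T_\mu^+$ is connected. Thus $S_i(A)=\pm I$ for all $A$, with a locally constant sign. □

### 2.3 Orthogonalization with respect to an arbitrary subspace

For a nonzero $\mathbb F$-subspace $V\subset\mathbb F^k$, collect the rows of the rank-one matrices in $\mathcal X$ into the set

$$\Sigma(V)=\{w\in\mathbb F^{1\times p}\mid vw\in\mathcal X\text{ for some nonzero }v\in V\}.$$

This is a semialgebraic cone. We use the following facts on semialgebraic sets [1, Chapters 2 and 9].

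- Semialgebraic maps do not increase dimension. The dimension of the domain is at most that of the image plus the largest dimension of a fiber.
- A semialgebraic set is a finite union of images of open cubes under analytic semialgebraic maps. The dimension of such an image is the largest rank of the derivative.

**Definition 2.5.** The subspace $\mathcal X$ is *rich* if $\dim\Sigma(V)\geqslant\dim V$ for every nonzero $\mathbb F$-subspace $V\subset\mathbb F^k$.

Richness is preserved when $\mathcal X$ is multiplied from the left by an invertible matrix.

**Proposition 2.6.** *If $\gamma(\mathcal X)=0$, then $\mathcal X$ is rich.*

*Proof.* Let $q=\dim V$ and suppose $\dim\Sigma(V)<q$. The unit vectors in $\Sigma(V)$ form a set of dimension at most $q-2$, which is empty if $q=1$. For each of them, $C(w)=0$ imposes $q-1$ independent linear conditions on a real linear map $C:\mathbb F^{1\times p}\to\mathbb R^{q-1}$. Hence some $C$ vanishes at no unit vector of $\Sigma(V)$.

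Take maps $Y_j$ satisfying (2.2) with $\delta_j\to0$. The map $v\mapsto C(v^*Y_j(v))$ is continuous and odd on the $(q-1)$-dimensional unit sphere of $V$. By the Borsuk-Ulam theorem [10], it vanishes at some $v_j$. With $w_j=v_j^*Y_j(v_j)$ we have

$$\|w_j\|=1,\qquad C(w_j)=0,\qquad\|Y_j(v_j)-v_jw_j\|\leqslant\delta_j.$$

A convergent subsequence yields unit vectors $v\in V$ and $w$ with $vw\in\mathcal X$ and $C(w)=0$. This contradicts the choice of $C$. □

The rest is algebra. To cover complex subspaces in Section 4, let $\mathbb K$ be $\mathbb R$ or $\mathbb F$, and put $d_0=\dim\mathbb K$. For $c\in\mathbb F$, let $c^\dagger=\bar c$ if $\mathbb K=\mathbb R$ and $c^\dagger=c$ if $\mathbb K=\mathbb C$. Define

$$\mathcal S_m=\{S\in\mathbb F^{m\times m}\mid s_{ji}=s_{ij}^\dagger\text{ for all }i,j\},\qquad\nu_m=\dim\mathcal S_m=d_0m+d\binom m2.$$

Let $\mathcal S_\mu$ consist of the block upper triangular matrices with diagonal blocks in $\mathcal S_{m_1},\dots,\mathcal S_{m_r}$. For $\mathbb K=\mathbb R$ we have $\mathcal S_\mu=\mathcal T_\mu$ and $\nu_k=N_k$.

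**Theorem 2.7.** *A rich $\mathbb K$-subspace $\mathcal X\subset\mathbb F^{k\times p}$ satisfies $\dim\mathcal X\geqslant\nu_k$. If equality holds, then $\mathcal X=P\mathcal S_\mu W$ for some $\mu$, some invertible $P$, and some $W\in\mathbb F^{k\times p}$ of rank $k$.*

*Proof.* We use induction on $k$. The semialgebraic set $\{(v,w)\mid v\neq0,\ vw\in\mathcal X\}$ projects onto $\Sigma(\mathbb F^k)$, whose dimension is at least $dk$. Hence there are analytic maps $v(s)\neq0$ and $w(s)$ on an open cube such that $v(s)w(s)\in\mathcal X$ and the derivative of $w$ has rank at least $dk$ somewhere.

After multiplying $\mathcal X$ from the left by an invertible matrix, the $\mathbb F$-span of the vectors $v(s)$ is the span of the first $m$ standard basis vectors, where $1\leqslant m\leqslant k$. If $m=k$, both claims follow from Proposition A.1 with $l=k$ (see Appendix A). This covers $k=1$.

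Suppose $m<k$. Split matrices after the first $m$ rows and define

$$\mathcal Y=\left\{Y\ \middle|\ \begin{bmatrix}Y\\0\end{bmatrix}\in\mathcal X\right\},\qquad\mathcal Z=\left\{Z\ \middle|\ \begin{bmatrix}Y\\Z\end{bmatrix}\in\mathcal X\text{ for some }Y\right\}.$$

Then $\dim\mathcal X=\dim\mathcal Y+\dim\mathcal Z$. Regarding $v(s)$ as an element of $\mathbb F^m$, Proposition A.1 with $l=k$ gives

$$\dim\mathcal Y\geqslant\nu_k-\nu_{k-m}.\tag{2.4}$$

For $G\in\mathbb F^{m\times(k-m)}$, consider the $\mathbb K$-subspace

$$\mathcal Z_G=\left\{Z\ \middle|\ \begin{bmatrix}GZ\\Z\end{bmatrix}\in\mathcal X\right\}\subset\mathcal Z.$$

It is rich. Indeed, its set $\Sigma(V)$ coincides with the set associated with $\mathcal X$ and the subspace $\{(Gz,z)\mid z\in V\}$, which has the same dimension as $V$. By induction,

$$\dim\mathcal Z\geqslant\dim\mathcal Z_G\geqslant\nu_{k-m}.\tag{2.5}$$

Adding (2.4) and (2.5) proves the inequality.

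Now assume $\dim\mathcal X=\nu_k$. Then equality holds throughout (2.4) and (2.5). In particular, $\mathcal Z_G=\mathcal Z$ for every $G$, and by induction $\mathcal Z=P_2\mathcal S_{\mu'}W_2$ with $P_2$ invertible and $W_2$ of rank $k-m$. Taking $G=0$ gives

$$\mathcal X=\left\{\begin{bmatrix}Y\\Z\end{bmatrix}\ \middle|\ Y\in\mathcal Y,\ Z\in\mathcal Z\right\}.$$

Taking $G$ arbitrary then gives $GZ\in\mathcal Y$ for all $Z\in\mathcal Z$. With $Z=P_2W_2$ we see that $\mathcal Y$ contains $\mathbb F^{m\times(k-m)}W_2$.

Let $\Pi\in\mathbb F^{p\times p}$ be the orthogonal projector onto the kernel of $W_2$, and put $\mathcal Y_0=\mathcal Y\Pi$. The rows of $Y-Y\Pi$ lie in the row space of $W_2$. Therefore

$$\mathcal Y=\mathcal Y_0\oplus\mathbb F^{m\times(k-m)}W_2,\qquad\dim\mathcal Y_0=\nu_k-\nu_{k-m}-dm(k-m)=\nu_m.$$

The space $\mathcal Y_0$ contains the matrices $v(s)w(s)\Pi$. The derivative of $w(s)\Pi$ has rank at least $dk-d(k-m)=dm$ somewhere. The equality case of Proposition A.1 yields $\mathcal Y_0=P_1\mathcal S_mW_1$ with $P_1$ invertible and $W_1$ of rank $m$. Since $W_1\Pi=W_1$, the rows of $W_1$ are orthogonal to those of $W_2$. Consequently,

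$$\mathcal X=\begin{bmatrix}P_1&0\\0&P_2\end{bmatrix}\mathcal S_{(m,\mu')}\begin{bmatrix}W_1\\W_2\end{bmatrix},$$

where the last factor has rank $k$. □

This gives the main result.

**Theorem 2.8.** *Let $\mathcal X\subset\mathbb F^{k\times p}$ be a real subspace with $\dim\mathcal X\leqslant N_k$. The following are equivalent.*

(i) *There is a process in $\mathcal X$.*

(ii) *$\gamma(\mathcal X)=0$.*

(iii) *$\mathcal X=P\mathcal T_\mu U$ for some $\mu$, some invertible $P$, and some $U\in\mathbb F^{k\times p}$ with orthonormal rows.*

*In this case the processes in $\mathcal X$ are given by* (2.3).

*Proof.* For a process, the maximum in (2.1) is $1/t$. Hence (i) implies (ii).

If (ii) holds, Proposition 2.6 and Theorem 2.7 give $\mathcal X=P\mathcal T_\mu W$. Factor $W=RU$, where $R$ is invertible and upper triangular and $U$ has orthonormal rows. Let $D$ be the block diagonal part of $R$. The elements of $D^*\mathcal T_\mu R$ are block upper triangular with Hermitian diagonal blocks, so $D^*\mathcal T_\mu R=\mathcal T_\mu$ by comparing dimensions. Thus $\mathcal X=P(D^*)^{-1}\mathcal T_\mu U$, which is (iii).

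The remaining claims are contained in Proposition 2.4. □

For (1.1) this is an all-or-nothing statement. Let $p=k$ and $\dim\mathcal X\leqslant N_k$. An error $\|AX-Q\|\leqslant\varepsilon<1$ implies $\kappa(AX)\leqslant(1+\varepsilon)/(1-\varepsilon)$. Hence the least worst-case error of a rule in $\mathcal X$ is zero if (1.2) holds. Otherwise it is one, the error of the choice $X=0$.

**Corollary 2.9.** *Let $F:\mathcal P\to\mathbb F^{k\times p}$ be continuous with $F(M)F(M)^*=M$. If the real span of its values has dimension at most $N_k$, then $F(\mathcal P)=P\mathcal T_\mu^+U$ with $P$, $\mu$ and $U$ as in Theorem 2.8.*

*Proof.* Take $n=k+1$. The process $X(A)=F((A^*A)^{-1})$ has the form (2.3) with a constant $S$, which can be absorbed into $U$. As $A$ varies, $T_\mu(AP)$ runs through $\mathcal T_\mu^+$. □

## 3 Applications and remarks on the assumptions

For convex constraints, uniqueness supplies both the continuity and the bound on the dimension.

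**Theorem 3.1.** *Let $\mathcal C\subset\mathbb F^{k\times k}$ be closed and convex. Every invertible $A\in\mathbb F^{k\times k}$ has exactly one factorization $A=QR$ with $Q$ unitary and $R\in\mathcal C$ if and only if*

$$\mathcal C=U\,\overline{\mathcal T_\mu^+}\,P$$

*for some $\mu$, some unitary $U$ and some invertible $P$.*

*Proof.* The invertible elements of the closure $\overline{\mathcal T_\mu^+}$ form $\mathcal T_\mu^+$. Sufficiency therefore follows from Proposition 2.3 applied to $AP^{-1}$.

For necessity, factoring $M^{1/2}$ shows that each $M\in\mathcal P$ equals $R^*R$ for exactly one $R=R(M)\in\mathcal C$. If $M_j\to M$ in $\mathcal P$, then $R(M_j)$ is bounded. Since $\mathcal C$ is closed, its only limit point is $R(M)$. Thus $R(M)$ is continuous.

Moreover, $R(\varepsilon I)\to0$ as $\varepsilon\to0$, so the affine hull of $\mathcal C$ is a real subspace $\mathcal L$. The invertible elements in the relative interior of $\mathcal C$ form a nonempty open subset of $\mathcal L$. On it, $R\mapsto R^*R$ is injective. Invariance of domain gives $\dim\mathcal L\leqslant N_k$.

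Apply Corollary 2.9 to $F(M)=R(M)^*$. It shows that the invertible elements of $\mathcal C$ form the set $U^*(\mathcal T_\mu^+)^*P^*$. Reversing the order of the rows and columns turns $(\mathcal T_\mu^+)^*$ into $\mathcal T^+_{(m_r,\dots,m_1)}$. Finally, the invertible elements are dense in $\mathcal C$, since a segment ending at an invertible matrix contains only finitely many singular ones. Taking closures completes the proof. □

For linear constraints, local uniqueness suffices.

**Proposition 3.2.** *Let $\mathcal X\subset\mathbb F^{k\times k}$ be a real subspace of dimension $N_k$. Suppose $X\mapsto XX^*$ is locally injective on a connected component $\mathcal K$ of the set of invertible elements of $\mathcal X$. Then $\mathcal K=P\mathcal T_\mu^+U$ and $\mathcal X=P\mathcal T_\mu U$ with $P$ invertible and $U$ unitary.*

*Proof.* By invariance of domain, the map $\mathcal K\to\mathcal P$ is a local homeomorphism. It is proper, because bounds on $XX^*$ and its inverse bound $X$ and $X^{-1}$. Hence it is a covering map. Since $\mathcal P$ is convex, it is a homeomorphism. Apply Corollary 2.9 to its inverse. □

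For $\mathbb F=\mathbb R$, the next statement is due to de Seguins Pazzis [13, Theorems 1.2 and 1.3], whose algebraic proof also covers other fields.

**Corollary 3.3.** *Let $\mathcal X\subset\mathbb F^{k\times k}$ be a real subspace of dimension $N_k$ whose elements have only real eigenvalues. Then $\mathcal X$ is similar to some $\mathcal T_\mu$.*

*Proof.* The space $\mathcal X+\mathbb RI$ contains no nonzero skew-Hermitian matrix. Its dimension is thus at most $N_k$, so $I\in\mathcal X$.

The determinant is a real polynomial on $\mathcal X$ which is hyperbolic with respect to $I$. By Gårding's theorem [5], it is hyperbolic with respect to every $X$ in the component $\mathcal K$ of $\{\det\neq0\}$ containing $I$. This means that $X^{-1}Y$ has only real eigenvalues for $X\in\mathcal K$ and $Y\in\mathcal X$. If $YX^*+XY^*=0$, then $X^{-1}Y$ is also skew-Hermitian, so $Y=0$. Hence $X\mapsto XX^*$ has an injective derivative on $\mathcal K$, and Proposition 3.2 applies.

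Write $I=PTU$ with $T\in\mathcal T_\mu^+$, and let $D$ be the block diagonal part of $T$. Then $\mathcal X=P\mathcal T_\mu T^{-1}P^{-1}$ and $\mathcal T_\mu T^{-1}=D^{1/2}\mathcal T_\mu D^{-1/2}$. □

The following concerns the identification problem of [12]. The linear restrictions are arbitrary, but identification is required at every $A$ rather than almost every $A$.

**Corollary 3.4.** *Let $\mathcal X\subset\mathbb F^{k\times k}$ be a real subspace. Suppose that for every $A$ of rank $k$ there is $X\in\mathcal X$ with $AX\in\mathcal Q$, and that any two such $X$ differ only in the signs of their columns. Then* (1.2) *holds with $\mu=(1,\dots,1)$.*

*Proof.* The image of $\mathcal X$ under $X\mapsto XX^*$ contains $\mathcal P$, and this map is locally injective on the invertible elements. Hence $\dim\mathcal X=N_k$, and Proposition 3.2 gives (1.2). If some $m_i\geqslant2$, then $\mathcal T_\mu$ contains infinitely many unitary matrices $S$. All the matrices $PSU$ orthogonalize $A=JP^{-1}$, a contradiction. □

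The case $p>k$ has a probabilistic interpretation.

**Example 3.5.** For each real $M\in\mathcal P$, let $\xi_M$ be a centered random vector with covariance $M$, all on one probability space. Suppose $M\mapsto\xi_M$ is continuous in $L^2$ and the family is convex.

The covariance is injective on the family, so its affine hull has dimension at most $N_k$. This hull contains $0=\lim_{\varepsilon\to0}\xi_{\varepsilon I}$. Expanding the components in a finite orthonormal system $\zeta$ gives $\xi_M=F(M)\zeta$ with $F$ as in Corollary 2.9. Hence the family is $P\mathcal T_\mu^+\eta$ for one random vector $\eta=U\zeta$ with covariance $I$. For Gaussian $\eta$ and $P=I$, the cases $\mu=(1,\dots,1)$ and $\mu=(k)$ are the transports of Knothe and Brenier [2].

Neither continuity nor the bound on the dimension can be dropped.

**Example 3.6.** Let $\mathcal X\subset\mathbb F^{3\times3}$ consist of the matrices

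$$\begin{bmatrix}a&0&*\\0&b&*\\0&*&c\end{bmatrix},\qquad a,b,c\in\mathbb R,$$

so that $\dim\mathcal X=N_3$. Every $A$ can be orthogonalized within $\mathcal X$ by choosing the columns in turn. Indeed, the $j$-th column has $j$ entries subject to $j-1$ homogeneous equations, after which its length and phase are adjusted. However, every $w\in\Sigma(\mathbb F^3)$ has a zero in its first or second entry. Thus $\mathcal X$ is not rich, and $\gamma(\mathcal X)>0$ although (1.1) vanishes for every $A$.

**Example 3.7.** Follow the Gram-Schmidt process by a rotation of the first two columns if $\mathbb F=\mathbb R$, or by a change of phase of the first column if $\mathbb F=\mathbb C$. The angle can be any continuous function of $A$. All these processes lie in one subspace of dimension $N_k+1$.

## 4 Preconditioning with subspaces

Diagonal scaling and the incomplete triangular orthogonalizations of [8, Section 4] with a fixed sparsity pattern are rules in the sense of Definition 2.1. Their subspaces are typically small. By Theorem 2.8, $\gamma(\mathcal X)>0$ whenever $\dim\mathcal X<N_k$. In this range there is a sharp bound which does not depend on $\mathcal X$. It rests on a Borsuk-Ulam theorem for orthonormal bases. (For a classical result of this type, see Rattray [11].)

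**Proposition 4.1.** *Let $k\geqslant2$, and let $Y$ be a continuous map from the unit sphere of $\mathbb F^k$ to $\mathbb R^{N_k-1}$ such that $Y(v)$ depends on $vv^*$ only. Then $\sum_{i=1}^k\lambda_iY(v_i)=0$ for some orthonormal basis $v_1,\dots,v_k$ and some nonzero $\lambda\in\mathbb R^k$.*

*Proof.* Let $\mathcal M$ consist of the unordered collections $\{(v_iv_i^*,\lambda_i)\}_{i=1}^k$, where the $v_i$ are orthonormal and $\sum\lambda_i^2=1$. It is the quotient of the product of the flag manifold and a sphere by a free action of the symmetric group. Hence it is a closed manifold of dimension $d\binom k2+k-1=N_k-1$. The involution $\lambda\mapsto-\lambda$ acts freely on $\mathcal M$. Odd maps $\mathcal M\to\mathbb R^{N_k-1}$ are the sections of a vector bundle of rank $N_k-1$ over $\mathcal M/\{\pm1\}$.

The odd map $\Psi=\sum\lambda_iv_iv_i^*$ takes $\mathcal M$ to the Frobenius unit sphere of the Hermitian matrices. It is a diffeomorphism over the matrices with distinct eigenvalues. Fix one such matrix $H$, and compose $\Psi$ with the orthogonal projection onto $H^\perp\cong\mathbb R^{N_k-1}$. The resulting section has exactly one zero, and this zero is transversal.

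The intersection number of a section with the zero section modulo two is a homotopy invariant [7, Chapter 5]. Since all sections are homotopic, every continuous section has a zero. Apply this to $\sum\lambda_iY(v_i)$. □

**Theorem 4.2.** *Let $k\geqslant2$, and let $\mathcal X\subset\mathbb F^{k\times p}$ be a real subspace with $\dim\mathcal X<N_k$. Then*

$$\gamma(\mathcal X)\geqslant\frac1{k-1}.$$

*Equality holds for the space of Hermitian matrices of trace zero.*

*Proof.* Otherwise there is a map $Y$ satisfying (2.2) with $\delta<1/(k-1)$. Take $v_1,\dots,v_k$ and $\lambda$ from Proposition 4.1, ordered so that $|\lambda_1|$ is largest. Multiplying $\sum\lambda_iY(v_i)=0$ by $v_1^*$ gives

$$|\lambda_1|\leqslant\sum_{i=2}^k|\lambda_i|\,\|v_1^*(I-v_iv_i^*)Y(v_i)\|\leqslant(k-1)\delta|\lambda_1|<|\lambda_1|,$$

which is impossible.

For equality, take the rule $X(A)=A^*A-k^{-1}\operatorname{tr}(A^*A)I$ and $t>k-1$. Then $X(A_{t,v})$ is a nonzero multiple of $vv^*-I/k$. The singular values of $A_{t,v}X(A_{t,v})$ are proportional to $t,\dots,t,k-1$, so its condition number is $t/(k-1)$. □

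Linearity is essential here. The matrix $A_{t,v}$ is orthogonalized by $t^{-1}I+(1-t^{-1})vv^*$, which is continuous in $v$. This is both a translated rank-one correction and a first degree polynomial in the Gram matrix, so it belongs to both of the families proposed in [8].

Consider finally subspaces which are closed under complex scalars. Then the Löwdin blocks disappear altogether. Denote by $\mathcal U$ the space of complex upper triangular $k$-by-$k$ matrices.

**Theorem 4.3.** *Let $\mathcal X\subset\mathbb C^{k\times k}$ be a complex subspace of complex dimension at most $k(k+1)/2$. Then $\gamma(\mathcal X)=0$ if and only if $\mathcal X=P\,\mathcal UW$ with $P$ and $W$ invertible.*

*Proof.* Factoring $W=RU$ with $R$ upper triangular and $U$ unitary shows that $P\,\mathcal UW$ contains $P\mathcal T_{(1,\dots,1)}U$. This proves sufficiency.

Suppose $\gamma(\mathcal X)=0$. Proposition 2.6 and Theorem 2.7 with $\mathbb K=\mathbb C$ give $\mathcal X=P\mathcal S_\mu W$, where the diagonal blocks are now complex symmetric. If $R$ is invertible and upper triangular with block diagonal part $D$, then $R\mathcal S_\mu D^T=\mathcal S_\mu$. By the QR factorization of $P$, we may therefore assume that $P$ is unitary. It remains to exclude a block of size $m\geqslant2$.

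Choose a rule and $t$ for which the maximum in (2.1) is at most $1/(2\kappa(W))$. For a unit vector $u\in\mathbb C^m$, let $\tilde u\in\mathbb C^k$ agree with $u$ in this block and vanish elsewhere. Put $v=P\tilde u$ and write $X(A_{t,v})=PTW$. Let $S(u)$ be the corresponding diagonal block of $T$. It is symmetric and depends continuously on $uu^*$.

The block triangular matrix $B_{t,\tilde u}T$ has condition number at most $t/2$. So does its diagonal block $B_{t,u}S(u)$, since the inverse of this block is a block of the inverse. Proposition 2.2 and the symmetry of $S(u)$ give

$$\|(I-uu^*)S(u)\bar u\|\leqslant\tfrac12\|u^*S(u)\|=\tfrac12\|S(u)\bar u\|\neq0.$$

Hence $f(u)=u^*S(u)\bar u$ has no zeros on the unit sphere of $\mathbb C^m$. But $f(\mathrm e^{\mathrm i\varphi}u)=\mathrm e^{-2\mathrm i\varphi}f(u)$, so $f$ has a nonzero winding number along a loop. This is impossible, because the sphere is simply connected for $m\geqslant2$. □

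## 5 Conclusions

Continuous orthogonalization processes with values in a real subspace of the least possible dimension have been classified. Up to constant changes of basis, they are the block hybrids of the Gram-Schmidt and Löwdin processes. In all other subspaces of at most this dimension, continuous preconditioning gains only a bounded factor in the worst case. The same hybrids give all the unique factorizations with a unitary factor and a closed convex constraint.

The lower bounds concern the worst case and do not limit preconditioning for restricted classes of matrices. Subspaces which orthogonalize every matrix, but only discontinuously, exist by Example 3.6 and have not been classified here.

## Appendix A Analytic families of rank-one matrices

The notation $\mathbb K$, $d_0$, $\dagger$, $\mathcal S_m$ and $\nu_m$ is that of Subsection 2.3, with $\nu_0=0$.

**Proposition A.1.** *Let $\mathcal Y\subset\mathbb F^{m\times p}$ be a $\mathbb K$-subspace, and let $l\geqslant m\geqslant1$. Let $v:\Omega\to\mathbb F^m$ and $w:\Omega\to\mathbb F^{1\times p}$ be real analytic on an open cube $\Omega$, with $v(s)w(s)\in\mathcal Y$ for all $s$. Suppose the values of $v$ span $\mathbb F^m$ over $\mathbb F$ and the derivative of $w$ has rank at least $dl$ somewhere. Then*

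$$\dim\mathcal Y\geqslant\nu_l-\nu_{l-m}.$$

*If $l=m$ and $\dim\mathcal Y=\nu_m$, then $\mathcal Y=P\mathcal S_mW$ with $P$ invertible and $W\in\mathbb F^{m\times p}$ of rank $m$.*

*Proof.* The $\mathbb F$-span of the values of $w$ contains the range of its derivative, so it has dimension at least $l\geqslant m$ over $\mathbb F$. Choose $s_1,\dots,s_m\in\Omega$ such that

- the vectors $v_i=v(s_i)$ are linearly independent over $\mathbb F$;
- the vectors $w_i=w(s_i)$ are linearly independent over $\mathbb F$;
- the range $L_i$ of the derivative of $w$ at $s_i$ has dimension at least $dl$ for each $i$.

By analyticity, each condition holds on an open dense subset of $\Omega^m$, so this is possible. The conditions are unaffected by permuting the points.

Differentiate $v(s)w(s)$ at $s_i$ and fix a right inverse on $L_i$ of the derivative of $w$. This gives a real linear map $z_i:L_i\to\mathbb F^m$ with

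$$v_iy+z_i(y)w_i\in\mathcal Y\qquad\text{for all }y\in L_i.$$

Let $R_i$ be the $\mathbb F$-span of $w_1,\dots,w_i$, with $R_0=\{0\}$. Let $L_i'$ be any real complement of $L_i\cap R_i$ in $L_i$, so that $\dim L_i'\geqslant d(l-i)$. Consider the elements

$$Y=\sum_{i=1}^m\bigl(a_iv_iw_i+v_iy_i+z_i(y_i)w_i\bigr)\in\mathcal Y,\qquad a_i\in\mathbb K,\quad y_i\in L_i'.\tag{A.1}$$

Let $\phi_1,\dots,\phi_m$ be the row vectors dual to $v_1,\dots,v_m$. If $y_j=0$ for all $j>i$, then

$$\phi_iY=a_iw_i+y_i+\sum_{j\leqslant i}\bigl(\phi_iz_j(y_j)\bigr)w_j.\tag{A.2}$$

Suppose in addition that $\phi_iY\in R_{i-1}$. Then (A.2) gives $y_i\in R_i$, so $y_i=0$. Hence $a_iw_i\in R_{i-1}$, so $a_i=0$.

By descending induction, $Y=0$ forces all the parameters in (A.1) to vanish. Therefore

$$\dim\mathcal Y\geqslant d_0m+\sum_{i=1}^m\dim L_i'\geqslant d_0m+\sum_{i=1}^md(l-i)=\nu_l-\nu_{l-m}.$$

Assume now that $l=m$ and $\dim\mathcal Y=\nu_m$. For every ordering of the points, (A.1) then parametrizes all of $\mathcal Y$, and $L_m'=\{0\}$. Since $\dim L_m\geqslant dm$, this means $L_m=R_m$. Permuting the points gives $L_i=R_m$ for all $i$.

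By (A.1), the rows of every element of $\mathcal Y$ lie in $R_m$. So does $w(s)$, because $v(s)\neq0$ on a dense set. Changing bases, we may assume that

$$p=m,\qquad v_i=e_i,\qquad w_i=e_i^T,\qquad L_i=\mathbb F^{1\times m}.$$

We take $L_i'$ to be the $\mathbb F$-span of the $e_j^T$ with $j>i$. The map $w$ is now a submersion at $s_1$, which has the following consequence.

($*$) For every row vector $y$ close to $e_1^T$, there is $x\in\mathbb F^m$ with nonzero first entry such that $xy\in\mathcal Y$.

For $m=1$ there is nothing more to prove. Let $m\geqslant2$, and let $\mathcal Y_{12}$ consist of the elements of $\mathcal Y$ which vanish outside the first two columns. Their rows lie in $R_2$. For such an element, the descending argument gives $a_i=0$ and $y_i=0$ for $i\geqslant3$. Then (A.2) gives $y_2=0$ and $y_1=ce_2^T$ with $c\in\mathbb F$. Writing $E_{ij}=e_ie_j^T$, we obtain

$$\mathcal Y_{12}=\{a_1E_{11}+a_2E_{22}+cE_{12}+z_1(ce_2^T)e_1^T\mid a_1,a_2\in\mathbb K,\ c\in\mathbb F\}.$$

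The second columns of these matrices fill $\mathbb Fe_1+\mathbb Ke_2$. Interchanging $s_1$ and $s_2$ shows that their first columns fill $\mathbb Ke_1+\mathbb Fe_2$. Hence

$$\mathcal Y_{12}=\{a_1E_{11}+a_2E_{22}+cE_{12}+\psi(c)E_{21}\mid a_1,a_2\in\mathbb K,\ c\in\mathbb F\}\tag{A.3}$$

for a bijection $\psi$ of $\mathbb F$. It is $\mathbb K$-linear because $\mathcal Y_{12}$ is a $\mathbb K$-subspace.

We claim that $\psi(c)=\rho c^\dagger$ with $0\neq\rho\in\mathbb K$. This is clear if $\mathbb K=\mathbb F$. Otherwise $\mathbb K=\mathbb R$ and $\mathbb F=\mathbb C$. Apply ($*$) to $y=e_1^T+\zeta e_2^T$ with $\zeta\in\mathbb C$ small. We obtain a rank-one element of (A.3) with $a_1\neq0$ and $c=a_1\zeta$. Then $c\psi(c)=a_1a_2$, so $\zeta\psi(\zeta)$ is real. Writing $\psi(\zeta)=\alpha\zeta+\rho\bar\zeta$, we have

$$\operatorname{Im}(\alpha\zeta^2)+|\zeta|^2\operatorname{Im}\rho=0$$

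for all small $\zeta$. Thus $\alpha=0$ and $\rho\in\mathbb R$, as claimed.

The same argument applies to every pair $i<j$. The resulting subspaces together span $\nu_m$ dimensions. Hence, for some nonzero $\rho_{ij}\in\mathbb K$,

$$\mathcal Y=\{Y\mid Y_{ii}\in\mathbb K,\ Y_{ji}=\rho_{ij}Y_{ij}^\dagger\text{ for }i<j\}.\tag{A.4}$$

Finally, apply ($*$) to a row vector $y=(\eta_1,\dots,\eta_m)$ with real nonzero entries, and write $x=(\xi_1,\dots,\xi_m)^T$. The diagonal of $xy$ shows that $\xi_i\in\mathbb K$. Then (A.4) gives $\xi_j\eta_i=\rho_{ij}\xi_i\eta_j$ for $i<j$. Since $\xi_1\neq0$, all the numbers $\theta_i=\xi_i/\eta_i\in\mathbb K$ are nonzero, and $\rho_{ij}=\theta_j/\theta_i$. Thus (A.4) reads $\mathcal Y=\operatorname{diag}(\theta_1,\dots,\theta_m)\mathcal S_m$. Undoing the changes of basis completes the proof. □
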